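# Calibrating Chance-Constrained Problems via the Smoothing Parameter: An Exact Bias Profile and a Transition at $N\asymp n^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth sample approximation of Peña-Ordieres, Luedtke, and Wächter is calibrated by bisection on its smoothing parameter $\epsilon$, so that the conservatism of smoothing offsets the optimism of sampling. We ask when a suitable $\epsilon$ exists and how much it gains. For value-at-risk minimization with $n$ variables and $N\gg n$ scenarios, we compute the out-of-sample probability of the solution as an explicit function of $\epsilon$, for general symmetric unimodal kernels. The bisection can be bracketed with probability $\Phi(A(n^4/N)^{1/6})+o(1)$, with $A$ explicit. For $N\ll n^4$ and the quartic kernel, the calibrated optimality gap is asymptotically $\frac{10}{21}(\pi/5)^{1/3}\approx0.408$ times that of the mixed-integer approximation with a tuned risk level. This ratio depends on neither the distribution nor the risk level. For $N\gg n^4$ the search fails half of the time, as it does for nonlinear joint constraints in fixed dimension.

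## 1. Introduction

We study sample approximations of the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad \mathbb P(c(x,\xi)\le0)\ge1-\alpha, \tag{1.1}$$

where $c$ is scalar. For a joint constraint, $c$ is the maximum of the rows.

Peña-Ordieres, Luedtke, and Wächter [20] replace the indicator in the empirical probability by a smooth step of width $\epsilon$. They then search for the $\epsilon$ at which the solution has true probability $1-\alpha$. The search decreases $\epsilon$ after a conservative solution and increases it after an infeasible one [20, section 6.1]. In their experiments this gives better solutions than the mixed-integer program (MIP) with a tuned risk level.

The procedure presupposes that the true probability crosses $1-\alpha$ as $\epsilon$ varies. We determine when it does, where it does, and how good the resulting solution is.

### 1.1. Literature Review

Feasibility guarantees for the unsmoothed approximation are given in [19]. Smooth approximations, and their consistency as the smoothing vanishes, are studied in [8, 12, 16, 20]. Corollary 3.9 of [20] shows that smoothing is conservative at a fixed decision, and [2] analyzes the variance of the smoothed quantile there. These results do not quantify the optimism that comes from optimizing over the sample. Closest in spirit is [9], which uses kernel smoothing to reduce the downward bias of sample average approximations of expected costs.

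Optimizing sums of indicators leads to cube-root asymptotics [17], which smoothing can improve [14]. For the related maximum score estimator in growing dimension, [21] obtains the rate $(n/N)^{1/3}$ up to a logarithm. Rates alone cannot settle our question, which depends on the sign of a difference of terms of equal order.

Our constants come from a Gaussian field in a quadratic potential. Such models are treated by the replica method in [11] and rigorously in [18, 24]. We use the ground state formula of [6, 15], together with the known principle that it becomes explicit when the inverse square root of the second derivative of the covariance is concave. The comparison with the Gaussian field uses the smooth-maximum technique of [4, 7].

### 1.2. Our Approach

In a value-at-risk model, the relevant scale of $\epsilon$ is an explicit $r\asymp(n/N)^{1/3}$. We show that the solution for $\epsilon=sr$ has true probability

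$$1-\alpha-Z_N+\kappa r^2\big(B(s)+o_P(1)\big).$$

Here $Z_N$ is a centered binomial error of order $N^{-1/2}$, $\kappa$ is a constant of the model, and $B$ is a strictly increasing function that depends only on the kernel. Smoothing can use up the overfitting margin $\kappa r^2|B(0)|$, but it cannot repair a sample that is too conservative by more than this margin. Comparing $r^2$ with $N^{-1/2}$ gives the transition at $N\asymp n^4$.

Two steps make $B$ explicit and universal. An integral inequality for nonnegative functions verifies the concavity condition for all our kernels and all $\epsilon$ at once. A partition of the decision space into small cubes removes the need for Gaussian data.

Section 2 defines the model and $B$. Section 3 analyzes the sampling error. Section 4 contains the main results, section 5 treats joint constraints, and section 6 concludes. Throughout, "solution" means global minimizer, and the search has access to exact probabilities.

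## 2. The model and its bias profile

Let $\xi=(\eta,\zeta)\in\mathbb R\times\mathbb R^n$. We consider

$$\min_{x\in\mathbb R^n,\,z\in\mathbb R} z\quad\text{s.t.}\quad F(x,z):=\mathbb P(\eta+x^T\zeta\le z)\ge1-\alpha. \tag{2.1}$$

The level $\alpha$ and the law of $\eta$ are fixed. All limits are taken as $N\to\infty$, with $n=n(N)\ge1$ and $n/N\to0$. Constants $C$ do not depend on $n$ or $N$.

**Assumption 2.1.**

(a) The variables $\eta,\zeta_1,\dots,\zeta_n$ are independent, with $\mathbb E\zeta_j=0$, $\mathbb E\zeta_j^2=1$, and $\mathbb E|\zeta_j|^3\le C$.

(b) The cdf $H$ of $\eta$ has a $C^2$ density $h$ with $h,h',h''$ bounded. At $q=H^{-1}(1-\alpha)$ we have $h_0:=h(q)>0$ and $\kappa:=-h'(q)>0$.

(c) For each $\rho>0$, $\ \sup_n\sup_{|x|\ge\rho}F(x,q)<1-\alpha$.

Part (c) says that $(0,q)$ is a well-separated solution of (2.1). It holds if $\alpha<1/2$, the $\zeta_j$ are symmetric, and $h$ is even and strictly decreasing on $(0,\infty)$. Indeed, $H(q+a)+H(q-a)$ then decreases strictly in $a>0$, and $\mathbb P(|x^T\zeta|\ge|x|/2)\ge1/C$ by the Paley–Zygmund inequality.

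For example, consider minimizing the value-at-risk of a portfolio with nondegenerate Gaussian losses, a prescribed nonzero budget, and a prescribed mean. Centering at the minimum-variance portfolio and rescaling gives (2.1) with standard normal $\xi$.

**Assumption 2.2.** The kernel $K$ is an even Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$.

Assumptions 2.1 and 2.2 are in force through section 4. Let $U$ have density $K$, let $\mu=\mathbb EU^2$, and put $\Gamma_\epsilon(y)=\mathbb P(y+\epsilon U\le0)$. For an i.i.d. sample, define

$$F^N_\epsilon(x,z)=\frac1N\sum_{i=1}^N\Gamma_\epsilon(\eta^i+x^T\zeta^i-z),\qquad F_\epsilon=\mathbb EF^N_\epsilon .$$

The approximation is

$$\min_{x,z}\ z\quad\text{s.t.}\quad F^N_\epsilon(x,z)\ge1-\alpha+\delta. \tag{$P_{\epsilon,\delta}$}$$

The method of [20] has $\delta=0$ and tunes $\epsilon$. The MIP has $\epsilon=0$ and tunes $\delta$. We write

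$$r=\Big(\frac{h_0n}{\kappa^2N}\Big)^{1/3},\qquad \ell=\log\frac Nn,\qquad \lambda=\frac{n\ell}N,\qquad Z_N=F^N_0(0,q)-(1-\alpha).$$

Note that $\lambda\asymp r^3\ell$ and that $r\ell^k\to0$ for every $k$.

### 2.1. The bias profile

Let $\hat K(\omega)=\mathbb E\cos\omega U$, and let $\|\cdot\|$ denote the $L^2$ norm. For $s\ge0$ and $t>0$, define

$$g_s(t)=\frac1{2\pi}\int_{\mathbb R}\omega^2\hat K(s\omega)^2e^{-t\omega^2}\,d\omega,$$

$$T(s)=\int_0^\infty\min\{g_s,1\}\,dt,\qquad w(s)=\int_0^\infty\min\{g_s,\sqrt{g_s}\}\,dt,\qquad B(s)=\frac{\mu s^2}2-w(s).$$

**Lemma 2.3.** *The function $g_s(t)$ is strictly decreasing in each of $s$ and $t$. The functions $T$ and $w$ are continuous and strictly decreasing, with*

$$T(0)=3(16\pi)^{-1/3},\qquad w(0)=3(2\pi)^{-1/3},\qquad T(s)\le w(s)\le\|K\|^2/s .$$

*Both inequalities are equalities when $s^3\ge\|K'\|^2$. In particular, $B$ is strictly increasing and has a unique zero $s_*>0$.*

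*Proof.* Monotonicity in $t$ is clear. We have $g_0(t)=(t_0/t)^{3/2}$ with $t_0=(16\pi)^{-1/3}$, so $T(0)=3t_0$ and $w(0)=6t_0$. The density $L=K*K$ is even and unimodal. Fourier inversion and integration by parts give

$$\frac{g_s(t)}{g_0(t)}=\int L(y)\Big(1-\frac{s^2y^2}{2t}\Big)e^{-s^2y^2/4t}\,dy=\int\big(-yL'(y)\big)e^{-s^2y^2/4t}\,dy .$$

Since $-yL'(y)\ge0$, this decreases strictly in $s$. Continuity of $T$ and $w$ follows by dominated convergence. Finally, Plancherel's identity gives $\int_0^\infty g_s=\|K\|^2/s$ and $g_s(0)=\|K'\|^2/s^3$. ∎

### 2.2. A concavity property

We will need $2g_sg_s''\ge3(g_s')^2$. Cauchy–Schwarz gives this only with 2 in place of 3. The missing factor comes from the next lemma. Its proof completes a square, as in the classical Hardy–Littlewood inequality [13], but with a boundary term that exploits the sign of the function.

**Lemma 2.4.** *Let $y\in C^2[0,\infty)$ satisfy $y(0)=0$, $y>0$ on $(0,\infty)$, and $y,y',y''\in L^2$. Suppose that $y(u)\le Ce^{-u/C}$ and $|y'(u)|\le Cu\,y(u)$ for large $u$. Then*

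$$25\|y'\|^4\le16\|y\|^2\|y''\|^2 .$$

*Proof.* On $(0,\infty)$, define $\sigma$, $\tau>0$, and $b$ by

$$\sigma=\frac{y'}y=\frac{1-3\tau^2}{2\tau},\qquad b=\frac{5-12\tau^2+3\tau^4}{2\tau}.$$

The map $\tau\mapsto\sigma$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Direct computation gives

$$\frac{db}{d\sigma}=5-3\tau^2,\qquad 4+2b\sigma-(10-3\tau^2)\sigma^2=\tfrac14(5-3\tau^2)^2 .$$

Since $\sigma'=y''/y-\sigma^2$, it follows that

$$(y'')^2-5(y')^2+4y^2+(by^2)'=\Big(y''+\tfrac12(5-3\tau^2)y\Big)^2\ge0 .$$

We have $-C\le b\le C(1+|\sigma|^3)$. Hence $\liminf_{u\to0}by^2\ge0$, and $by^2\to0$ at infinity. Integration gives $\|y''\|^2-5\|y'\|^2+4\|y\|^2\ge0$.

Applying this to $y(a\,\cdot)$ gives $a^4\|y''\|^2-5a^2\|y'\|^2+4\|y\|^2\ge0$ for all $a>0$. The discriminant of this quadratic in $a^2$ is therefore nonpositive. ∎

**Proposition 2.5.** *For every $s\ge0$, the function $g_s^{-1/2}$ is increasing and concave.*

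*Proof.* For $s=0$ it is a multiple of $t^{3/4}$. For $s>0$, let $K_s=s^{-1}K(\cdot/s)$, let $\varphi_t$ be the $N(0,t)$ density, and put $y=-(K_s*\varphi_t)'$. This function is odd, and for $u>0$,

$$y(u)=\int_0^\infty\big(-K_s'(a)\big)\big(\varphi_t(u-a)-\varphi_t(u+a)\big)\,da>0 .$$

The tail conditions of Lemma 2.4 hold because $K_s$ has compact support. By Plancherel, with norms taken on $\mathbb R$, we have $g_s=\|y\|^2$, $-g_s'=\|y'\|^2$, and $g_s''=\|y''\|^2$. Thus $g_sg_s''\ge\frac{25}{16}(g_s')^2$, and

$$(g_s^{-1/2})''=\tfrac14g_s^{-5/2}\big(3(g_s')^2-2g_sg_s''\big)<0. \qquad∎$$

## 3. Convergence of the sampling error

### 3.1. A Gaussian optimization problem

Let $W_s$ be the centered Gaussian field on $\mathbb R^n$ with $W_s(0)=0$ and

$$\mathbb E\big(W_s(v)-W_s(v')\big)^2=\frac{D_s(|v-v'|^2)}n,\qquad D_s(y)=\frac1\pi\int\frac{1-e^{-y\omega^2/2}}{\omega^2}\hat K(s\omega)^2\,d\omega. \tag{3.1}$$

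We have $D_s(2t)=2\int_0^t\int_a^\infty g_s(b)\,db\,da$. Hence $D_s$ decreases in $s$, and $D_s(y)\le D_0(y)=\sqrt{2y/\pi}$.

For $\beta>0$, define

$$m(s,\beta)=\int_0^\infty\max_{0\le a\le1}\Big(a\sqrt{g_s(t)}-\frac{\beta a^2}2\Big)dt .$$

The integrand is $\sqrt{g_s}-\beta/2$ where $g_s\ge\beta^2$, and $g_s/(2\beta)$ elsewhere. Consequently, uniformly in $s$ for $\beta$ near 1,

$$m(s,1)+\frac{T(s)}2=w(s),\qquad -2\,\partial_\beta m=\int_0^\infty\min\Big\{1,\frac{g_s}{\beta^2}\Big\}dt=T(s)+O(|\beta-1|). \tag{3.2}$$

We use standard facts about Gaussian processes [1] and the following result.

**Theorem 3.1** (Ground state formula [15, Theorem 1.3 and (1.2.3)]; see also [6]). *Let $\chi(a)=\sum_{p\ge1}b_pa^p$ be entire, with $b_p\ge0$. Let $Y_n$ be a centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\chi(u^Tu')/n$. Then*

$$\lim_{n\to\infty}\mathbb E\max Y_n=\frac12\min_\phi\Big\{\chi'(0)\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big\},$$

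*where $\phi\ge0$ ranges over the continuous, concave, nonincreasing functions on $[0,1]$.*

In [15] the linear term is a deterministic external field. The two forms are equivalent by rotation invariance and the law of large numbers.

**Proposition 3.2.** *Fix $\beta>0$. If $n\to\infty$, then, uniformly in $s\ge0$,*

$$\mathbb E\max_{|v|\le\ell}\big\{W_s(v)-\beta|v|^2/2\big\}\to m(s,\beta).$$

*Proof.* The left side is nonnegative, and it is nonincreasing in $s$ by the Sudakov–Fernique inequality. The right side is continuous and tends to zero as $s\to\infty$. It therefore suffices to treat a fixed $s$.

*Reduction to spheres.* Restrict all frequency integrals to $|\omega|\le\Omega$ to define $W^\Omega$, $D^\Omega$, $g^\Omega$, and $m^\Omega$. We can write $W_s=W^\Omega+W'$ with independent summands, where the increments of $W'$ have variance at most $1/(n\Omega)$.

Each of these three fields $Y$ has increment variance at most $|v-v'|/n$. For $0<a\le\rho$, Dudley's entropy bound gives

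$$\mathbb E\sup\big\{|Y(v)-Y(v')|:\ |v|,|v'|\le\rho,\ \ n\,\mathbb E(Y(v)-Y(v'))^2\le a\big\}\le C\sqrt{a\log(3\rho/a)}. \tag{3.3}$$

Taking $a=\rho$ and using Gaussian concentration, we get $\mathbb E\sup_{|v|\le\rho}W_s(v)^2\le C\rho$. Summing over dyadic shells shows that points with $|v|\ge\rho$ add at most $C/(\beta\rho)$ to the expected maximum.

On the ball of radius $\rho$, dropping $W'$ lowers the expected maximum by an amount between $0$ and $C\sqrt{\log(3\rho\Omega)/\Omega}$, by Jensen's inequality and (3.3). Also by (3.3), the ball can be replaced by finitely many concentric spheres at an arbitrarily small cost, uniformly in $n$. By concentration, the expectation commutes with the maximum over these spheres up to $O(n^{-1/2})$.

Let $S(R)=\lim_n\mathbb E\max_{|v|^2=R}W^\Omega(v)$. Since $m^\Omega\uparrow m$ as $\Omega\to\infty$, it remains to prove

$$m^\Omega(s,\beta)\le\sup_{R>0}\{S(R)-\beta R/2\}\le m(s,\beta). \tag{3.4}$$

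*The variational problem.* On the sphere $|v|^2=R$, the field $W^\Omega$ is the sum of a centered random constant and a field as in Theorem 3.1, with

$$\chi(a)=\tfrac12\big[D^\Omega(2R)-D^\Omega(2R(1-a))\big].$$

This function is entire with nonnegative coefficients. It satisfies $\chi''(a)=R^2g^\Omega(R(1-a))$ and $\chi'(0)=R\int_R^\infty g^\Omega$. The substitution $\psi(t)=R\phi(1-t/R)$ gives

$$2S(R)=\min_\psi\Big\{\int_0^\infty g^\Omega(t)\psi(t\wedge R)\,dt+\int_0^R\frac{dt}{\psi(t)}\Big\}, \tag{3.5}$$

where $\psi\ge0$ is continuous, concave, and nondecreasing.

*Upper bound.* By Proposition 2.5, $\psi=\min\{g_s^{-1/2},1/\beta\}$ is admissible. Since $g^\Omega\le g_s$ and $1/\psi\ge\beta$, for every $R$ we have

$$2S(R)-\beta R\le\int_0^\infty\Big(g_s\psi+\frac1\psi-\beta\Big)dt=2m(s,\beta).$$

*Lower bound.* Write $g=g^\Omega$. Let $t_1=\inf\{t\ge0:g(t)\le\beta^2\}$ and $R=t_1+\beta^{-2}\int_{t_1}^\infty g$. Every admissible $\psi$ satisfies

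$$\int_{t_1}^\infty g(t)\psi(t\wedge R)\,dt-\beta^2\int_{t_1}^R\psi=\int_{t_1}^R(\beta^2-g)\big(\psi(R)-\psi\big)\ge0 .$$

Insert this in (3.5), and use $g\psi+1/\psi\ge2\sqrt g$ on $(0,t_1)$ and $\beta^2\psi+1/\psi\ge2\beta$ on $(t_1,R)$. The result is

$$2S(R)-\beta R\ge\int_0^{t_1}(2\sqrt g-\beta)+\frac1\beta\int_{t_1}^\infty g=2m^\Omega(s,\beta).$$

This proves (3.4). ∎

### 3.2. Comparison with the sample

Put $\nu(x,z,\epsilon)=F^N_\epsilon(x,z)-F_\epsilon(x,z)$, so that $Z_N=\nu(0,q,0)$.

**Lemma 3.3.** *On an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$, we have $|\nu|\le C\sqrt\lambda$ everywhere, and for all arguments*

$$|\nu(x,z,\epsilon)-\nu(x',z',\epsilon')|\le C\sqrt{\lambda\big(|x-x'|+|z-z'|+|\epsilon-\epsilon'|\big)}+C\lambda. \tag{3.6}$$

*Proof.* Consider half-spaces of $\mathbb R^{n+1}$ and set differences of two half-spaces. By Sauer's lemma, the shatter coefficient of this class on $2N$ points is at most $e^{Cn\ell}$. Let $\mathbb P_N$ be the empirical measure. The relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1] give, with probability at least $1-e^{-n\ell}$,

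$$|\mathbb P_N(A)-\mathbb P(A)|\le C\big(\sqrt{\lambda\,\mathbb P(A)}+\lambda\big)$$

for all sets $A$ in the class. Since $h$ is bounded, the events $\{\eta+x^T\zeta\le z\}$ and $\{\eta+x'^T\zeta\le z'\}$ differ with probability at most $C(|x-x'|+|z-z'|)$. This proves the case $\epsilon=\epsilon'=0$. The general case follows from $\nu(x,z,\epsilon)=\mathbb E_U\,\nu(x,z-\epsilon U,0)$. ∎

**Assumption 3.4.** $\log N\le n^{1/10}$.

This holds whenever $N$ is polynomial in $n$. Define the rescaled sampling error

$$X_s(v)=\frac{\nu(rv,q,rs)-Z_N}{\kappa r^2}.$$

**Proposition 3.5.** *Under Assumption 3.4, for each fixed $\beta>0$,*

$$\sup_{0\le s\le\sqrt\ell}\Big|\max_{|v|\le\ell}\big\{X_s(v)-\beta|v|^2/2\big\}-m(s,\beta)\Big|\to0\quad\text{in probability}.$$

*Proof.* *Discretization.* Let $V$ be an $\ell^{-2}$-net of the ball $|v|\le\ell$ with $|V|\le(3\ell^3)^n$. Restrict $s$ to a grid of mesh $\ell^{-2}$. By (3.6), this changes the maximum by $O(\ell^{-1/2})$ on $\mathcal E$. By (3.3), restricting to $V$ changes the expectation in Proposition 3.2 by $o(1)$.

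Partition $V$ into cells according to the nearest point of the lattice $\ell^{-2}\mathbb Z^n$. Points in one cell satisfy $\|v-v'\|_\infty\le\ell^{-2}$. The lattice points that occur have at most $4\ell^6$ nonzero coordinates, so there are at most $\exp(C\ell^6\log n)$ cells.

*Moments.* Write $X_s=\sum_iY_i$, where

$$Y_i(v)=\frac{f_v(\xi^i)-\mathbb Ef_v}{N\kappa r^2},\qquad f_v(\xi)=\Gamma_{rs}(\eta+rv^T\zeta-q)-\mathbf 1\{\eta\le q\}.$$

We have $|f_v|\le1$, $\mathbb E|f_v|\le Cr\ell$, and $N\kappa^2r^3=h_0n$. Therefore

$$|Y_i(v)|\le\frac{Cr}n,\qquad \mathbb EY_i(v)^2\le\frac{C\ell}{nN}. \tag{3.7}$$

Substituting $\eta=q+ry$ gives

$$\mathbb E(f_v-f_{v'})^2=r\,\mathbb E\int\big(\Gamma_s(y+v^T\zeta)-\Gamma_s(y+v'^T\zeta)\big)^2h(q+ry)\,dy .$$

The squared difference is at most 1, and it vanishes unless $|y|\le s+|v^T\zeta|+|v'^T\zeta|$. The expression therefore equals $rh_0\,\mathbb E\Delta_s((v-v')^T\zeta)+O(r^2\ell^2)$. Here, by Plancherel, with $U'$ an independent copy of $U$,

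$$\Delta_s(a)=\frac1\pi\int\frac{1-\cos\omega a}{\omega^2}\hat K(s\omega)^2\,d\omega=\mathbb E|a+s(U-U')|-\mathbb E|s(U-U')| .$$

The function $\Delta_s$ is 1-Lipschitz, and its mean under $N(0,y)$ is $D_s(y)$. By the $L^1$ Berry–Esseen theorem [5], the Wasserstein distance between $u^T\zeta$ and $N(0,|u|^2)$ is at most $C\sum_j|u_j|^3/|u|^2\le C\|u\|_\infty$. Also $(\mathbb Ef_v)^2=O(r^2\ell^2)$. Thus, for $v$ and $v'$ in the same cell,

$$\mathbb E\big(Y_i(v)-Y_i(v')\big)^2=\frac{D_s(|v-v'|^2)+O(\ell^{-2})}{nN}. \tag{3.8}$$

*Comparison within a cell.* Fix a cell $A$, set $\gamma=n\ell$, and define

$$\Psi_A(y)=\frac1\gamma\log\sum_{v\in A}\exp\big(\gamma(y(v)-\beta|v|^2/2)\big).$$

This differs from the penalized maximum over $A$ by at most $\gamma^{-1}\log|V|=o(1)$. Let $\langle\cdot\rangle$ denote averaging with the normalized weights $\pi_v$ of this sum. Taylor's theorem gives

$$\Psi_A(y+Y)-\Psi_A(y)=\langle Y\rangle+\frac\gamma4\sum_{v,v'}\pi_v\pi_{v'}\big(Y(v)-Y(v')\big)^2+\mathcal R .$$

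By Jensen's inequality, the weights at $y+\theta Y$ are at most $\pi_ve^{\theta\gamma(Y(v)-\langle Y\rangle)}$. Hence

$$|\mathcal R|\le C\gamma^2\int_0^1\big\langle|Y|^3e^{\theta\gamma(Y-\langle Y\rangle)}\big\rangle\,d\theta .$$

Replace the $Y_i$ one at a time by independent copies $Y_i'$ of $N^{-1/2}W_s$. At each step, $y$ is the sum of the other terms, so $\pi$ is independent of $Y_i$ and $Y_i'$. The expected changes are as follows.

- The linear terms have mean zero.
- By (3.8), the quadratic terms differ by $O(1/\ell)$ in total.
- Since $\gamma|Y_i|\le Cr\ell\le1$, (3.7) bounds the remainders for the $Y_i$ by $Cr\ell^3$ in total.
- The $Y_i'(v)$ are Gaussian with variance at most $\ell/(nN)$, and $\gamma^2\ell/(nN)\le1$. Their remainders total at most $CN\gamma^2(\ell/(nN))^{3/2}=C\ell^{7/2}\sqrt{n/N}$.

Therefore $\mathbb E\Psi_A(X_s)=\mathbb E\Psi_A(W_s)+o(1)$, uniformly in $A$ and $s$.

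*Maximum over cells.* Since $\gamma|Y_i|\le1$, we have $|\Psi_A(X_s)-\Psi_A(X_s-Y_i)|\le C\langle|Y_i|\rangle$, with weights independent of $\xi^i$. By (3.7), the Doob martingale of $\Psi_A(X_s)$ has increments at most $Cr/n$ and total conditional variance at most $C\ell/n$. Freedman's inequality [10] gives

$$\mathbb P\big(|\Psi_A(X_s)-\mathbb E\Psi_A(X_s)|>1/\ell\big)\le2e^{-n/(C\ell^3)} .$$

Assumption 3.4 implies $\ell^9\log n=o(n)$, so a union bound covers all cells and all grid values of $s$. Gaussian concentration likewise gives

$$\mathbb E\max_A\Psi_A(W_s)-\max_A\mathbb E\Psi_A(W_s)\le C\sqrt{\ell^7\log n/n}=o(1).$$

Thus $\max_A\Psi_A(X_s)=\mathbb E\max_A\Psi_A(W_s)+o_P(1)$ uniformly over the grid. Proposition 3.2 and the uniform continuity of $m(\cdot,\beta)$ complete the proof. ∎

## 4. Single Chance-Constrained Problems

### 4.1. Feasibility and optimality of the solutions

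The first estimate needs no condition on $n$ beyond $n/N\to0$.

**Lemma 4.1.** *There is $\epsilon_0>0$ such that the following holds on $\mathcal E$ for large $N$. For all $\epsilon\in[0,\epsilon_0]$ and $|\delta|\le r^{4/3}$, problem $(P_{\epsilon,\delta})$ has a solution. Every solution satisfies $|x|\le C\lambda^{1/3}$, $F(x,z)\le H(z)$, and*

$$F(x,z)=1-\alpha+\delta-\nu(x,z,\epsilon)+\tfrac12\kappa\mu\epsilon^2+O(\epsilon^3+\lambda), \tag{4.1}$$

$$|\nu(x,z,\epsilon)-Z_N|\le C\big(\sqrt{\lambda\epsilon}+\lambda^{2/3}\big). \tag{4.2}$$

*Proof.* Let $Q(x)$ be the least $z$ for which $(x,z)$ is feasible in $(P_{\epsilon,\delta})$. It is lower semicontinuous. By (3.6), the jumps of $F^N_\epsilon(x,\cdot)$ are $O(\lambda)$, so

$$F^N_\epsilon(x,Q(x))=1-\alpha+\delta+O(\lambda). \tag{4.3}$$

We have $F_\epsilon(x,z)=\mathbb EH(z-x^T\zeta-\epsilon U)=H(z)+O(|x|^2+\epsilon^2)$. Since $h_0>0$ and $\sqrt\lambda=o(r^{4/3})$, it follows that, for small $|x|$ and $\epsilon$,

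$$|Q(x)-q|\le C\big(|x|^2+\epsilon^2+r^{4/3}\big). \tag{4.4}$$

Rosenthal's inequality gives $\mathbb E|x^T\zeta|^3\le C|x|^3$. By Taylor expansion, there is $\rho>0$ such that

$$F_\epsilon(0,z)-F_\epsilon(x,z)\ge\kappa|x|^2/4\qquad\text{whenever }|x|,\ \epsilon,\ |z-q|\le\rho. \tag{4.5}$$

Let $z_0=Q(0)$, and suppose $Q(x)\le z_0$. Then $(x,z_0)$ is feasible, so

$$F(x,q)\ge F_\epsilon(x,z_0)-C(\epsilon+|z_0-q|)\ge1-\alpha-C\epsilon_0-o(1).$$

For small $\epsilon_0$, Assumption 2.1(c) forces $|x|\le\rho$. By (4.3), $F^N_\epsilon(0,z_0)-F^N_\epsilon(x,z_0)\le C\lambda$. Hence (4.5) and (3.6) give $\kappa|x|^2/4\le C(\sqrt{\lambda|x|}+\lambda)$, that is, $|x|\le C\lambda^{1/3}$. In particular, a solution exists.

At a solution, (4.4) gives $|z-q|\le C(\epsilon^2+r^{4/3})$. Now (3.6) yields (4.2), and (4.5) with $\epsilon=0$ yields $F(x,z)\le H(z)$. Finally, Taylor expansion in $\epsilon$ gives

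$$F(x,z)-F_\epsilon(x,z)=\tfrac12\kappa\mu\epsilon^2+O\big(\epsilon^2(\epsilon+|x|+|z-q|)\big).$$

The error is $O(\epsilon^3+\lambda)$, and (4.1) follows from (4.3). ∎

**Theorem 4.2** (Bias profile). *Suppose that Assumption 3.4 holds. Uniformly over $0\le s\le\sqrt\ell$, $|\delta|\le r^{4/3}$, and all solutions of $(P_{sr,\delta})$, we have $|x|^2=r^2(T(s)+o_P(1))$ and*

$$F(x,z)=1-\alpha+\delta-Z_N+\kappa r^2\big(B(s)+o_P(1)\big), \tag{4.6}$$

$$z-q=\frac{F(x,z)-(1-\alpha)}{h_0}+\frac{\kappa r^2}{2h_0}\big(T(s)+o_P(1)\big). \tag{4.7}$$

*Proof.* Work on $\mathcal E$. For $|x|,\epsilon,|z-q|\le1$, Taylor expansion gives

$$F_\epsilon(x,z)=1-\alpha+h_0(z-q)-\tfrac\kappa2\big(|x|^2+\mu\epsilon^2\big)+O\big((z-q)^2+|x|^3+\epsilon^3\big). \tag{4.8}$$

Let $|v|\le\ell$. By (4.4), $|Q(rv)-q|\le Cr^{4/3}$. Since $\sqrt{\lambda r^{4/3}}=o(r^2)$, (3.6) gives

$$\nu(rv,Q(rv),rs)=Z_N+\kappa r^2\big(X_s(v)+o(1)\big). \tag{4.9}$$

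Combining (4.3), (4.8), and (4.9), we obtain, uniformly,

$$h_0\big(Q(rv)-q\big)=\delta-Z_N+\kappa r^2\Big(\frac{\mu s^2}2+\frac{|v|^2}2-X_s(v)+o(1)\Big).$$

By Lemma 4.1, every solution has $x=rv$ with $|v|\le C\ell^{1/3}\le\ell$. So $v$ maximizes $X_s(v)-|v|^2/2$ over the ball up to $o(1)$. Apply Proposition 3.5 at $1$ and at $\beta=1\pm a$ to get

$$m(s,1)-(\beta-1)\frac{|v|^2}2=X_s(v)-\frac{\beta|v|^2}2+o_P(1)\le m(s,\beta)+o_P(1).$$

By (3.2), $\big||v|^2-T(s)\big|\le Ca+o_P(1)$ for every small fixed $a>0$. Hence $|v|^2=T(s)+o_P(1)$ and $X_s(v)=w(s)+o_P(1)$. Equations (4.1) and (4.9) now give (4.6), and (4.8) with $\epsilon=0$ gives (4.7). ∎

### 4.2. Choosing the smoothing parameter

Let $\mathcal B$ be the event that, for some $\epsilon\in(0,\epsilon_0]$, some solution of $(P_{\epsilon,0})$ has $F(x,z)\le1-\alpha$. Outside $\mathcal B$, every trial is strictly conservative, and the bisection can only keep decreasing $\epsilon$. Let $\Phi$ denote the standard normal cdf.

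**Theorem 4.3** (Probability of calibration). *Let $\epsilon_0$ be a sufficiently small constant. For every sequence $n=o(N)$, including constant $n$,*

$$\mathbb P(\mathcal B)=\Phi(\Lambda_N)+o(1),\qquad \Lambda_N=\frac3{\sqrt{\alpha(1-\alpha)}}\Big(\frac{h_0^2}{2\pi\kappa}\Big)^{1/3}\Big(\frac{n^4}N\Big)^{1/6}.$$

*Proof.* We claim that, uniformly over $\epsilon\le\epsilon_0$ and all solutions of $(P_{\epsilon,0})$,

$$F(x,z)-(1-\alpha)=-Z_N-\kappa r^2w(\epsilon/r)+\frac{\kappa\mu\epsilon^2}2\big(1+O(\epsilon)+o_P(1)\big)+o_P\big(r^2+N^{-1/2}\big). \tag{4.10}$$

Passing to subsequences, we may assume that either $N\le n^5$ throughout or $N>n^5$ throughout.

In the first case, Assumption 3.4 holds for large $N$, and (4.6) covers $\epsilon\le r\sqrt\ell$. For larger $\epsilon$, we have $\sqrt{\lambda\epsilon}+\lambda^{2/3}+r^2=o(\epsilon^2)$, so (4.1) and (4.2) suffice.

In the second case, Young's inequality gives $\sqrt{\lambda\epsilon}\le\epsilon^2/\ell+\ell^{1/3}\lambda^{2/3}$. Moreover, $r^2\le C\ell^{1/3}\lambda^{2/3}\le CN^{-8/15}\log N=o(N^{-1/2})$. So (4.1) and (4.2) again suffice, and the claim is proved.

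Choose $\epsilon_0$ so that the term $O(\epsilon)$ in (4.10) is at most $1/2$ in absolute value. Use $w\le w(0)$ for a lower bound, and take $\epsilon=r^2$ for an upper bound. The infimum of (4.10) over $\epsilon$ and over solutions is then

$$-Z_N-\kappa r^2w(0)+o_P\big(r^2+N^{-1/2}\big).$$

Divide by $\sqrt{\alpha(1-\alpha)/N}$. The first term becomes asymptotically standard normal, the second becomes $-\Lambda_N$, and the error becomes $o_P(1+\Lambda_N)$. The result follows along every subsequence on which $\Lambda_N$ converges in $[0,\infty]$. ∎

The next corollary locates the crossing. Feasibility refers to the true problem (2.1).

**Corollary 4.4.** *Fix $a\in(0,1)$, and consider the solutions of $(P_{\epsilon,0})$ for $\epsilon\in(0,\epsilon_0]$. The following hold outside an event of vanishing probability.*

*(a) Let $N/n^4\to0$ and $\epsilon_*=s_*r$. All solutions with $\epsilon\le(1-a)\epsilon_*$ are infeasible, and all with $\epsilon\ge(1+a)\epsilon_*$ are strictly feasible. For $\epsilon=(1+o_P(1))\epsilon_*$,*

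$$F(x,z)=1-\alpha+o_P(r^2),\qquad z-q=\frac{\kappa r^2}{2h_0}\big(T(s_*)+o_P(1)\big).$$

*(b) Let $N/n^4\to\infty$. If $Z_N>0$, the same dichotomy holds with $\epsilon_*=(2Z_N/(\kappa\mu))^{1/2}$, which is of order $N^{-1/4}$. If $Z_N<0$, then for every $\epsilon$ all solutions are strictly feasible and satisfy $z-q\ge(1-a)|Z_N|/h_0$.*

*Proof.* In (a), $Z_N=o_P(r^2)$. For $\epsilon\le r\sqrt\ell$, the assertions follow from Theorem 4.2 and the strict monotonicity of $B$. For larger $\epsilon$, the quadratic term dominates (4.10).

In (b), $r^2=o(N^{-1/2})$, and $\sqrt N|Z_N|$ is bounded away from zero in probability. So (4.10) reduces to $-Z_N$ plus the quadratic term, up to $o_P(|Z_N|)$. The last assertion then follows from $H(z)\ge F(x,z)$. ∎

We now compare this with tuning the risk level.

**Corollary 4.5.** *Suppose that Assumption 3.4 holds, and fix $s\ge0$. There is a sample-dependent $\delta$ for which all solutions of $(P_{sr,\delta})$ satisfy $F(x,z)=1-\alpha+o_P(r^2)$. For any choice of $\delta$, a solution with this property has*

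$$z-q=\frac{\kappa r^2}{2h_0}\big(T(s)+o_P(1)\big).$$

*Consequently, if $N/n^4\to0$, the ratio of the optimality gap with tuned $\epsilon$ to that of the MIP with tuned risk level converges in probability to $T(s_*)/T(0)<1$.*

*Proof.* For existence, take $\delta=Z_N-\kappa r^2B(s)$ in (4.6). Conversely, (4.3) holds at every level. Together with $|\nu|\le C\sqrt\lambda$, it shows that any calibrating $\delta$ satisfies $|\delta|\le r^{4/3}$ with probability tending to one. So (4.7) applies. The last statement combines the case $s=0$ with Corollary 4.4(a). ∎

When $N\gg n^4$ and Assumption 3.4 holds, this comparison is reversed on half of the samples. By Corollary 4.4(b), every $\epsilon$ then leaves a gap at least of order $N^{-1/2}$, whereas the tuned MIP attains order $r^2=o(N^{-1/2})$. Corollary 4.5 also provides a remedy. Fixing $\epsilon=sr$ and tuning $\delta$ works on both sides of the transition, and $T(s)\to0$ as $s\to\infty$. A two-parameter tuning of a similar kind is used in [22].

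### 4.3. The quartic kernel

The kernel of [20] is $K(u)=\frac{15}{16}(1-u^2)_+^2$. It has $\mu=1/7$, $\|K\|^2=5/7$, and $\|K'\|^2=15/7$. For $s^3\ge15/7$, Lemma 2.3 gives $B(s)=s^2/14-5/(7s)$, so $s_*^3=10$. In the regime $n\ll N\ll n^4$, the tuned parameter and the gap ratio are therefore

$$\epsilon_*=\Big(\frac{10\,h_0\,n}{\kappa^2N}\Big)^{1/3},\qquad \frac{T(s_*)}{T(0)}=\frac{10}{21}\Big(\frac\pi5\Big)^{1/3}\approx0.408 .$$

Both gaps scale as $N^{-2/3}$, so the MIP needs about $3.84$ times as many scenarios to match the smooth approximation. For Gaussian data and $\alpha=0.05$, we have $\Lambda_N\approx2.96\,(n^4/N)^{1/6}$.

The experiments in [20] that use the bisection have $n\ge20$ and $N\le10^4$, so they lie below the transition. In the knapsack experiment, take the best reported objective as a proxy for the optimum. The ratios of the average gaps at $N=100$, $500$, and $1000$ are then $0.38$, $0.40$, and $0.43$. That instance is outside model (2.1), and its MIP runs were time-limited, so this agreement is only suggestive.

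## 5. Joint Chance-Constrained Problems

In fixed dimension, the failure probability $1/2$ requires neither linearity nor independent coordinates. We return to (1.1) and write

$$F(t;x)=\mathbb P(c(x,\xi)\le t),\qquad F^N_\epsilon(x)=\frac1N\sum_{i=1}^N\Gamma_\epsilon(c(x,\xi^i)).$$

The approximation minimizes $f$ over $X$ subject to $F^N_\epsilon(x)\ge1-\alpha$.

**Assumption 5.1.**

(a) The set $X$ is compact, and $f$, $c(\cdot,\xi)$, and $F$ are continuous. The sets $\{\xi:c(x,\xi)\le t\}$ form a pointwise measurable Vapnik–Chervonenkis class.

(b) Problem (1.1) has a unique solution $x^*$. It satisfies $F(0;x^*)=1-\alpha$ and is a limit of strictly feasible points. No point near $x^*$ is a local minimizer of $f$ on $X$.

(c) For $x$ near $x^*$, the function $F(\cdot;x)$ is concave on a fixed neighborhood of zero.

Part (c) is the decreasing-density condition of [20, Corollary 3.9], imposed locally uniformly in $x$.

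**Proposition 5.2.** *Suppose that Assumptions 2.2 and 5.1 hold, and let $\bar\epsilon_N\downarrow0$. With probability tending to $1/2$, all solutions for all $\epsilon\in(0,\bar\epsilon_N]$ satisfy $F(0;x)>1-\alpha$.*

*Proof.* The class in (a) is Donsker [23], so $F^N_\epsilon\to F(0;\cdot)$ in probability, uniformly over $X$ and $\epsilon\le\bar\epsilon_N$. Each strictly feasible point is therefore feasible for all these approximations with probability tending to one. By compactness and (b), their solutions converge to $x^*$ in probability, uniformly in $\epsilon$. The smoothed constraint is then active at every solution, since otherwise the solution would be a local minimizer of $f$ on $X$.

As $(x,t)\to(x^*,0)$, the events $\{c(x,\xi)\le t\}$ and $\{c(x^*,\xi)\le0\}$ differ with vanishing probability. Put $Z_N=F_0^N(x^*)-(1-\alpha)$. Asymptotic equicontinuity gives, uniformly over the solutions,

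$$F(0;x)-(1-\alpha)=\big[F(0;x)-\mathbb E_UF(-\epsilon U;x)\big]-Z_N+o_P(N^{-1/2}).$$

The bracket is nonnegative by (c) and Jensen's inequality. It tends to zero as $\epsilon\downarrow0$, uniformly in $x$. The infimum of the left side is thus $-Z_N+o_P(N^{-1/2})$, and the central limit theorem completes the proof. ∎

## 6. Summary

We determined when the smoothing parameter can calibrate a sampled value-at-risk problem. For $n\ll N\ll n^4$, the true probability of the solution is asymptotically increasing in $\epsilon$, the bisection succeeds, and smoothing reduces the optimality gap by a factor that depends only on the kernel. For $N\gg n^4$, the search fails with probability tending to one half. A single Gaussian formula describes the passage between the two regimes.

The results concern global minimizers, and we have not shown that a local solver attains the same constants. The growing-dimension profile for joint constraints also remains open.

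## References

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[2] A. Azzalini, *A note on the estimation of a distribution function and quantiles by a kernel method*, Biometrika, 68 (1981), pp. 326–328.

[3] S. Boucheron, O. Bousquet, and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat., 9 (2005), pp. 323–375.

[4] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[5] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.

[6] W.-K. Chen and A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys., 350 (2017), pp. 129–173.

[7] V. Chernozhukov, D. Chetverikov, and K. Kato, *Gaussian approximation of suprema of empirical processes*, Ann. Statist., 42 (2014), pp. 1564–1597.

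[8] Y. Cui, J. Liu, and J.-S. Pang, *Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs*, arXiv:2203.00175.

[9] D. Dentcheva and Y. Lin, *Bias reduction in sample-based optimization*, arXiv:2103.07553.

[10] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975), pp. 100–118.

[11] Y. V. Fyodorov and H.-J. Sommers, *Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian*, Nuclear Phys. B, 764 (2007), pp. 128–167.

[12] A. Geletu, A. Hoffmann, M. Klöppel, and P. Li, *An inner-outer approximation approach to chance constrained optimization*, SIAM J. Optim., 27 (2017), pp. 1834–1857.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[14] J. L. Horowitz, *A smoothed maximum score estimator for the binary response model*, Econometrica, 60 (1992), pp. 505–531.

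[15] A. Jagannath and I. Tobasco, *Low temperature asymptotics of spherical mean field spin glasses*, Comm. Math. Phys., 352 (2017); arXiv:1602.00657.

[16] R. Kannan and J. Luedtke, *A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs*, arXiv:1812.07066.

[17] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), pp. 191–219.

[18] A. Klimovsky, *High-dimensional Gaussian fields with isotropic increments seen through spin glasses*, arXiv:1108.5300.

[19] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim., 19 (2008), pp. 674–699.

[20] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter, *Solving chance-constrained problems via a smooth sample-based nonlinear approximation*, SIAM J. Optim., 30 (2020); arXiv:1905.07377.

[21] D. Mukherjee, M. Banerjee, and Y. Ritov, *Optimal linear discriminators for the discrete choice model in growing dimensions*, arXiv:1903.10063.

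[22] A. Peña-Ordieres, D. Molzahn, L. Roald, and A. Wächter, *DC optimal power flow with joint chance constraints*, arXiv:1911.12439.

[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[24] H. Xu and Q. Zeng, *Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields*, arXiv:2210.15254.
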